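# A Least-Squares Proof of the Performance Guarantees for Evolving Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When consecutive classification tasks are similar, each task can benefit from the samples of the others. Álvarez, Mazuelas, and Lozano (2025) quantified this benefit with a risk bound in which an effective sample size replaces the actual sample size. This paper gives a short, self-contained proof of their theorem by writing the effective sample size as the minimum of a quadratic form. One first-order condition then yields the risk bound for both forward learning and forward and backward learning. The explicit formula for the effective sample size becomes a geometric sum, and its growth regimes follow from one inequality. We also show that the formula is sharp and correct three auxiliary claims that accompany it.

## 1 Introduction

Domain adaptation, multi-task learning, and continual learning often involve a sequence of tasks whose distributions change gradually. For such sequences, Álvarez, Mazuelas, and Lozano (2025), hereafter AML, estimate feature expectations with a forward and a backward recursion and use the estimates to build minimax risk classifiers (MRCs). Their main result (Theorem 5, with Theorem 3 as its forward case) states that these classifiers satisfy the single-task risk bound with a larger, effective sample size (ESS). Their Theorems 4 and 6 make the ESS explicit.

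**Related work:** The only proofs we know are those of AML (Appendices B–E) and of its conference version (Álvarez et al., 2023). AML follow the sub-Gaussian parameter of the error through the forward recursion by induction, and use a second induction for the ESS. They repeat both for an auxiliary filter that runs backward, quote the equivalence of their algorithm with a combination of the two filters, and analyze that combination. Two further inductions and six case estimates give the explicit bounds.

The tools used below are classical. The recursions are those of Kalman (1960) and Rauch et al. (1965), and they are known to solve a least-squares problem by elimination (Aravkin et al., 2013; Chiani et al., 2026). Vontobel et al. (2002) and Barooah and Hespanha (2008) relate such estimators to electrical networks. In that language, our ESS is an effective conductance and our comparisons are Rayleigh's monotonicity law (Doyle and Snell, 1984). It is also known that sub-Gaussian parameters pass through linear systems as standard deviations do (see, e.g., Ao et al., 2025). What is new here is the use of these ideas to shorten the ESS analysis. The proofs below assume none of these results.

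**Our contribution:** This paper replaces the step-by-step analysis of the errors with the analysis of one minimization problem. Specifically:

- We prove the main theorem from one identity for the estimation error. The argument needs no probabilistic induction, no auxiliary filter, and no separate forward case.
- We obtain the explicit ESS as a geometric sum, and all its regimes from one inequality that does not use that formula.
- We show that the explicit ESS cannot be improved. The same example shows that three claims in Theorems 4 and 6 of AML fail as printed, and we prove corrected versions.

Section 2 fixes the setting, Section 3 relates the recursions to least squares, and Section 4 states the guarantees. Appendices A and B prove them, and Appendix C contains the example.

## 2 Preliminaries

This section states the assumptions and reduces the risk bound to the estimation of a mean vector.

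**Notation.** Vectors in $\mathbb R^m$ are bold, and operations and inequalities ($\preceq$) between them act on each component. The same letter in regular type denotes one fixed component. We write $subG(z)\le\rho$ if $\mathbb E\,e^{t(z-\mathbb Ez)}\le e^{t^2\rho^2/2}$ for all real $t$. For a sequence $u$, we write $\nabla u_l=u_l-u_{l-1}$.

### 2.1 Problem formulation

The $k$ tasks are described by random distributions $\mathrm p_1,\dots,\mathrm p_k$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. The evolving task assumption is that

$$\text{the increments }\mathrm p_l-\mathrm p_{l-1}\text{ are independent and have mean zero.}\tag{Evo-A}$$

Given the distributions, all samples are independent, and $n_l$ of them are drawn from $\mathrm p_l$.

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ be a feature mapping with $\|\Phi\|_\infty\le M$. Let $\boldsymbol\tau_l^\infty=\mathbb E_{\mathrm p_l}\Phi$, and let $\boldsymbol\tau_l$ be the average of $\Phi$ over the samples of task $l$. The sampling errors and the changes between tasks are

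$$\boldsymbol v_l=\boldsymbol\tau_l-\boldsymbol\tau_l^\infty,\qquad \boldsymbol w_l=\boldsymbol\tau_l^\infty-\boldsymbol\tau_{l-1}^\infty .$$

The learner uses nonrandom vectors $\boldsymbol\sigma_l,\boldsymbol d_l\succeq\boldsymbol 0$ and sets $\boldsymbol s_l=\boldsymbol\sigma_l^2/n_l$. For some $\kappa>0$ and all $l$, these vectors satisfy

$$subG(\Phi_l)\preceq\kappa\boldsymbol\sigma_l,\qquad subG(\boldsymbol w_l)\preceq\kappa\sqrt{\boldsymbol d_l},\qquad\|\boldsymbol\sigma_l\|_\infty\le M.\tag{1}$$

Here $\Phi_l$ is $\Phi(x,y)$ with $(x,y)\sim\mathrm p_l$, and the first condition holds for almost every realization of $\mathrm p_l$.

These are the hypotheses under which AML work. They leave implicit that $\boldsymbol\sigma_l,\boldsymbol d_l$ are nonrandom and that $\|\boldsymbol\sigma_l\|_\infty\le M$, but their Appendix B uses both facts. The latter holds for the true standard deviations and cannot be dropped (see Appendix C below).

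### 2.2 Minimax risk classifiers

A mean vector $\boldsymbol\tau$ and a confidence vector $\boldsymbol\lambda$ define an uncertainty set and its minimax risk,

$$\mathcal U=\{\mathrm p:|\mathbb E_{\mathrm p}\Phi-\boldsymbol\tau|\preceq\boldsymbol\lambda\},\qquad R(\mathcal U)=\inf_{\mathrm h}\sup_{\mathrm p\in\mathcal U}\mathbb E_{\mathrm p}\{1-\mathrm h(y|x)\},$$

where $\mathrm h$ ranges over randomized classification rules and $\sup\emptyset=-\infty$. The benchmark for task $j$ is the minimax risk with exact expectations. As in AML, it is written

$$R_j^\infty=\min_{\boldsymbol\mu}\ 1-\boldsymbol\mu^\top\boldsymbol\tau_j^\infty+\varphi(\boldsymbol\mu),\qquad \varphi(\boldsymbol\mu)=\sup_{x,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\boldsymbol\mu^\top\Phi(x,y)-1}{|\mathcal C|},$$

and $\boldsymbol\mu_j^\infty$ denotes any minimizer. We use the known inequality (Mazuelas et al., 2023)

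$$R(\mathcal U)\le R_j^\infty+\big(\|\boldsymbol\tau-\boldsymbol\tau_j^\infty\|_\infty+\|\boldsymbol\lambda\|_\infty\big)\|\boldsymbol\mu_j^\infty\|_1.\tag{2}$$

To prove it, put $\boldsymbol\mu=\boldsymbol\mu_j^\infty$. The definition of $\varphi$ gives $\sum_y(\boldsymbol\mu^\top\Phi(x,y)-\varphi(\boldsymbol\mu))_+\le1$, so some rule satisfies $\mathrm h(y|x)\ge\boldsymbol\mu^\top\Phi(x,y)-\varphi(\boldsymbol\mu)$ for all $x,y$. Its error under $\mathrm p$ is at most $R_j^\infty+\boldsymbol\mu^\top(\boldsymbol\tau_j^\infty-\mathbb E_{\mathrm p}\Phi)$, which gives (2).

## 3 Determining uncertainty sets by least squares

This section recalls the algorithm of AML and expresses its two outputs as solutions of minimization problems.

### 3.1 Forward and backward learning

Forward learning starts from $\boldsymbol\tau_1^1=\boldsymbol\tau_1$ and $\boldsymbol s_1^1=\boldsymbol s_1$. In each component it computes, for $l=2,\dots,k$,

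$$\eta_l^l=\frac{s_{l-1}^{l-1}+d_l}{s_l+s_{l-1}^{l-1}+d_l},\qquad \tau_l^l=\eta_l^l\tau_l+(1-\eta_l^l)\tau_{l-1}^{l-1},\qquad s_l^l=\eta_l^ls_l.\tag{3}$$

Backward learning then computes, for $l=k-1,\dots,1$,

$$\eta_l^k=\frac{d_{l+1}}{s_l^l+d_{l+1}},\qquad \tau_l^k=\eta_l^k\tau_l^l+(1-\eta_l^k)\tau_{l+1}^k,\qquad s_l^k=\eta_l^ks_l^l+(1-\eta_l^k)^2s_{l+1}^k.\tag{4}$$

The denominators are taken to be nonzero, so that the algorithm is defined. The uncertainty set $\mathcal U_j^k$ has mean vector $\boldsymbol\tau_j^k$ and confidence vector $\lambda_0\sqrt{\boldsymbol s_j^k}$, where $\lambda_0>0$. Forward learning for task $j$ is the case $k=j$.

### 3.2 The least-squares problem

Fix a component in which all $s_l$ and $d_l$ are positive. For $u,z\in\mathbb R^k$, define

$$L(u)=\sum_{l=1}^k\frac{(u_l-\tau_l)^2}{s_l}+\sum_{l=2}^k\frac{(\nabla u_l)^2}{d_l},\qquad Q(u,z)=\sum_{l=1}^k\frac{u_lz_l}{s_l}+\sum_{l=2}^k\frac{\nabla u_l\,\nabla z_l}{d_l}.$$

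The next result is classical. Its proof only completes a square: for $A,B>0$ and $\eta=B/(A+B)$,

$$\frac{(u-a)^2}{A}+\frac{(u-b)^2}{B}=\frac{\big(u-\eta a-(1-\eta)b\big)^2}{\eta A}+\frac{(a-b)^2}{A+B}.\tag{5}$$

**Theorem 1.** *The sequence $(\tau_1^k,\dots,\tau_k^k)$ minimizes $L$. For every $j$,*

$$1/s_j^k=\min\{Q(u,u):u_j=1\}.\tag{6}$$

**Proof.** For $l<k$, let $T_l=\big(u_l-\eta_l^k\tau_l^l-(1-\eta_l^k)u_{l+1}\big)^2/(\eta_l^ks_l^l)$. Applying (5) first in $u_l$ and then in $u_{l+1}$ gives

$$\frac{(u_l-\tau_l^l)^2}{s_l^l}+\frac{(\nabla u_{l+1})^2}{d_{l+1}}+\frac{(u_{l+1}-\tau_{l+1})^2}{s_{l+1}}=T_l+\frac{(u_{l+1}-\tau_{l+1}^{l+1})^2}{s_{l+1}^{l+1}}+\text{const}.$$

Summing over $l<k$, we obtain $L(u)=\sum_{l<k}T_l+(u_k-\tau_k^k)^2/s_k^k+\text{const}$. By (4), all these squares vanish at $u_l=\tau_l^k$, which proves the first claim.

The terms of degree two in the same identity are

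$$Q(u,u)=\sum_{l<k}\frac{\big(u_l-(1-\eta_l^k)u_{l+1}\big)^2}{\eta_l^ks_l^l}+\frac{u_k^2}{s_k^k}.$$

By (5) and (4), the $l$-th summand plus $u_{l+1}^2/s_{l+1}^k$ has minimum $u_l^2/s_l^k$ over $u_{l+1}$. Minimizing over $u_k,\dots,u_{j+1}$ therefore leaves $u_j^2/s_j^k$ and the summands with $l<j$. The latter vanish for a suitable choice of $u_{j-1},\dots,u_1$. ∎

## 4 Effective sample sizes and performance guarantees

This section states the main theorem and then quantifies the ESS. In view of (6), we define

$$n_j^k=\min_{u_j=1}\ \sum_{l=1}^kn_lu_l^2+\sum_{l=2}^k\frac{M^2}{\|\boldsymbol d_l\|_\infty}(\nabla u_l)^2,\tag{7}$$

where a term with $\boldsymbol d_l=\boldsymbol 0$ stands for the constraint $\nabla u_l=0$. Thus $n_j^j$ is this minimum for tasks $1,\dots,j$ alone. We write $n_j^{-k}$ for the same minimum for tasks $j,\dots,k$ alone.

### 4.1 Performance guarantees

The next result contains Theorem 5 of AML and, for $k=j$, their Theorem 3.

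**Theorem 2.** *Assume (Evo-A) and (1), and let $1\le j\le k$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$R(\mathcal U_j^k)\le R_j^\infty+\frac{M\big(\kappa\sqrt{2\log(2m/\delta)}+\lambda_0\big)}{\sqrt{n_j^k}}\,\|\boldsymbol\mu_j^\infty\|_1.\tag{8}$$

*The ESSs satisfy $n_1^1=n_1$, $n_k^{-k}=n_k$, and, with $S_j=\|\boldsymbol\sigma_j^2\|_\infty$,*

$$\begin{aligned}
n_j^j-n_j&\ge n_{j-1}^{j-1}\,\frac{S_j}{S_j+n_{j-1}^{j-1}\|\boldsymbol d_j\|_\infty}&&\text{for }j>1,\\
n_j^k-n_j^j=n_j^{-k}-n_j&\ge n_{j+1}^{-k}\,\frac{S_j}{S_j+n_{j+1}^{-k}\|\boldsymbol d_{j+1}\|_\infty}&&\text{for }j<k.
\end{aligned}\tag{9}$$

**Proof.** See Appendix A. ∎

The proof differentiates $L$ in the direction of the minimizer in (6). This writes the estimation error as a weighted sum of the $v_l$ and $w_l$, whose sub-Gaussian parameter can be read from $Q$.

### 4.2 Explicit effective sample sizes

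Lower bounds on the coefficients in (7) give the following explicit estimates.

**Theorem 3.** *Let $n,d>0$ satisfy $n_l\ge n$ and $\|\boldsymbol d_l\|_\infty\le M^2d$ for all $l$, and set*

$$\alpha=\frac{2}{\sqrt{1+4/(nd)}-1},\qquad G_t=\frac{1+\alpha}{\alpha}\cdot\frac{(1+\alpha)^{2t}-1}{(1+\alpha)^{2t+1}+1}.$$

*Then*

$$n_j^j\ge n(1+G_{j-1}),\qquad n_j^k\ge n_j^j+nG_{k-j}\ge n(1+G_{j-1}+G_{k-j}).\tag{10}$$

*For $j>1$, the two gains have the following lower bounds.*

| Regime | Forward gain $G_{j-1}$ | Backward gain $G_{k-j}$, for $j<k$ |
|---|---|---|
| $nd<1/j^2$ | $\dfrac{j-1}{3}$ | $\dfrac{j(k-j)}{j+2(k-j)}$ |
| $1/j^2\le nd<1$ | $\dfrac{2}{5\sqrt{nd}}$ | $\dfrac25\min\Big\{2(k-j),\dfrac1{\sqrt{nd}}\Big\}$ |
| $nd\ge1$ | $\dfrac1{2nd}$ | $\dfrac1{2nd}$ |

**Proof.** See Appendix B. ∎

Theorem 3 gives the bounds in Theorems 4 and 6 of AML with equal or better constants, except at three points where those statements are false (see Appendix C).

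1. AML assume $\|\boldsymbol\sigma_l^2\|_\infty\le1$ and $\|\boldsymbol d_l\|_\infty\le d$. If $M\ge1$, these imply our conditions $\|\boldsymbol\sigma_l\|_\infty\le M$ and $\|\boldsymbol d_l\|_\infty\le M^2d$. If $M<1$, the factor $M^2$ is necessary.
2. In the second regime, AML claim $n_j^k\ge n_j^j+\frac15\sqrt{n/d}$. The table gives this when $(k-j)\sqrt{nd}\ge1/4$, but it can fail when fewer tasks follow task $j$. Their final bound $n_j^k\ge n\big(1+2/(5\sqrt{nd})\big)$ holds throughout the regime, since the forward gain alone provides it.
3. In the third regime, their bounds for $n_j^k$ require $j<k$.

## 5 Conclusion

The ESS of forward and backward learning is the minimum of a quadratic form. Its minimizer expresses the estimation error as one weighted sum, which gives the risk bound. Comparing coefficients in the same form gives the explicit ESS bounds, and these are attained when the parameters are constant across tasks.

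## Appendix A. Proof of Theorem 2

Fix a component, and suppose first that all $s_l$ and $d_l$ are positive. Let $z_l=\tau_l^k-\tau_l^\infty$, and let $u$ attain the minimum in (6). The sequence $z-z_ju$ vanishes at $j$, so minimality gives $Q(u,z-z_ju)=0$. Hence $Q(u,z)=z_j/s_j^k$.

By Theorem 1, the derivative of $L$ at $(\tau_l^k)_l$ in the direction $u$ is zero. Since $\tau_l^k-\tau_l=z_l-v_l$ and $\nabla\tau_l^k=\nabla z_l+w_l$, this says that

$$\frac{z_j}{s_j^k}=Q(u,z)=\sum_{l=1}^k\frac{u_l}{s_l}\,v_l-\sum_{l=2}^k\frac{\nabla u_l}{d_l}\,w_l.\tag{11}$$

The coefficients in (11) are nonrandom. Given $\mathrm p_1,\dots,\mathrm p_k$, the $w_l$ are fixed, and the $v_l$ are independent and centered with $subG(v_l)\le\kappa\sqrt{s_l}$. The $w_l$ are themselves independent and centered, with $subG(w_l)\le\kappa\sqrt{d_l}$. Integrating first over the samples and then over the distributions gives

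$$\mathbb E\,e^{tz_j}\le\exp\big(\tfrac12t^2\kappa^2(s_j^k)^2Q(u,u)\big)=\exp\big(\tfrac12t^2\kappa^2s_j^k\big).\tag{12}$$

Each coefficient $M^2/s_l$ or $M^2/d_l$ of $M^2Q$ is at least the corresponding coefficient in (7). Therefore (6) gives

$$s_j^k\le M^2/n_j^k.\tag{13}$$

By (12), (13), the Chernoff bound, and a union bound over the $m$ components, with probability at least $1-\delta$,

$$\|\boldsymbol\tau_j^k-\boldsymbol\tau_j^\infty\|_\infty\le M\kappa\sqrt{2\log(2m/\delta)/n_j^k}.$$

By (13), every component of the confidence vector is at most $\lambda_0M/\sqrt{n_j^k}$. Substituting both bounds in (2) proves (8).

For (9), fixing $u_j=1$ splits (7) into $n_j$, a minimum over the earlier tasks, and a minimum over the later tasks. By homogeneity and (5), the first minimum equals

$$n_j^j-n_j=\min_a\Big\{n_{j-1}^{j-1}a^2+\frac{M^2(1-a)^2}{\|\boldsymbol d_j\|_\infty}\Big\}=n_{j-1}^{j-1}\frac{M^2}{M^2+n_{j-1}^{j-1}\|\boldsymbol d_j\|_\infty}.$$

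The second minimum equals both $n_j^k-n_j^j$ and $n_j^{-k}-n_j$. It is given by the same formula with $n_{j+1}^{-k}$ and $\boldsymbol d_{j+1}$. Since $S_j\le M^2$, (9) follows.

Finally, if some entries of $\boldsymbol\sigma_l$ or $\boldsymbol d_l$ are zero, replace them by $\varepsilon\in(0,M]$, which preserves (1). The outputs of (3)–(4) and the recursions just obtained for the ESS are continuous as $\varepsilon\to0$. Thus (13) passes to the limit, and so does (12) by Fatou's lemma. ∎

## Appendix B. Proof of Theorem 3

Put $r=nd$ and

$$E_t=\min_{u_0=1}\sum_{l=1}^t\Big(u_l^2+\frac{(\nabla u_l)^2}{r}\Big).\tag{14}$$

Since $n_l\ge n$ and $M^2/\|\boldsymbol d_l\|_\infty\ge n/r$, the two minima into which (7) splits are at least $nE_{j-1}$ and $nE_{k-j}$. So (10) follows once we show that $E_t=G_t$. Both are zero for $t=0$, so let $t\ge1$.

The number $q=1+\alpha$ satisfies $q-2+q^{-1}=r$. The first-order conditions of the convex problem (14) are $ru_l=u_{l-1}-2u_l+u_{l+1}$ for $1\le l\le t$, with the convention $u_{t+1}=u_t$. They are solved by

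$$u_l=\frac{q^l+q^{2t+1-l}}{1+q^{2t+1}}.$$

At this minimizer, the derivative in the admissible direction $(u_l-1)_l$ is zero. This gives

$$E_t=\sum_{l=1}^tu_l=\frac{q+q^2+\dots+q^{2t}}{1+q^{2t+1}}=G_t.$$

For the table, take an integer $1\le W\le t$, and let $a$ be the smallest of the positive numbers $u_1,\dots,u_W$. The sequence goes from $1$ to $a$ in at most $W$ steps. Hence the Cauchy–Schwarz inequality and (5) give

$$G_t=E_t\ge Wa^2+\frac{(1-a)^2}{Wr}\ge\frac{1}{1/W+Wr}.\tag{15}$$

We apply (15) with $t=j-1$ and with $t=k-j$.

1. If $r<1/j^2$, take $W=\min\{t,j\}$. The denominator in (15) is at most $1/t+2/j$, so $G_t\ge jt/(j+2t)$. For $t=j-1$, this is at least $(j-1)/3$.
2. If $1/j^2\le r<1$, take $W=\min\{t,\lceil1/(2\sqrt r)\rceil\}$. When $t\sqrt r<1/2$, we have $W=t$ and $G_t\ge4t/5$. Otherwise $W\sqrt r\in[1/2,2]$ and $G_t\ge2/(5\sqrt r)$. The latter case applies to $t=j-1$, because $(j-1)\sqrt r\ge(j-1)/j\ge1/2$.
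3. If $r\ge1$, take $W=1$. Then $G_t\ge1/(1+r)\ge1/(2r)$. ∎

## Appendix C. Sharpness of the effective sample sizes

Let $\mathcal X$ be a single point, $\mathcal Y=\{1,2\}$, $\Phi(x,y)=M\,\mathbb I\{y=1\}$, and $\lambda_0=1/4$. Let every $\mathrm p_l$ put all its mass on $y=1$, and take $n_l=n$, $\sigma_l=M$, and $d_l=M^2d$. Then (Evo-A) holds, and (1) holds for every $\kappa>0$. In addition, $\tau_j^k=M$, $R_j^\infty=0$, and $\mu_j^\infty=1/M$ is a minimizer.

All the comparisons of coefficients above are now equalities, so

$$M^2/s_j^k=n_j^k=n(1+G_{j-1}+G_{k-j}).$$

The set $\mathcal U_j^k$ contains the distribution that gives label $2$ probability $\lambda_0/\sqrt{n_j^k}\le1/2$. Therefore $R(\mathcal U_j^k)\ge\lambda_0/\sqrt{n_j^k}$. If $n_j^k$ is replaced in (8) by any larger number, the bound fails with probability one for small $\kappa$. Hence (10) cannot be improved.

Since $G_1=1/(1+nd)$, this example also establishes the three points after Theorem 3.

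1. For $M<1$ and $j=k=2$, omitting the factor $M^2$ would give the ESS $n\big(1+1/(1+nM^2d)\big)>n_2^2$.
2. For $M=1$, $j\ge6$, $k=j+1$, and $nd=1/j^2$, the claimed backward increment is $nj/5>nG_1$.
3. For $M=1$, $j=k=2$, and $nd=1$, the claimed ESS is $5n/3$, whereas $n_2^2=3n/2$.

Finally, take $k=1$ and $\sigma_1=2M$ in the same example. Then $R(\mathcal U_1^1)\ge2\lambda_0/\sqrt n$, which violates (8) for small $\kappa$. The last condition in (1) therefore cannot be dropped.
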